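# A sharp lower bound for linear multicategory robust support vector machines

Claude

*Autonomous unpublished manuscript*

The robust support vector machine (RSVM) truncates the hinge loss at a location $s\le0$. For $k\ge3$ classes, its utility-weighted version is Fisher consistent when $\kappa=1+(k-1)s\ge0$, and the recommended location is the endpoint $\kappa=0$. We determine the statistical price of approaching this endpoint. We study global minimizers of the linear RSVM with the identity utility matrix and unrestricted input dimension, when a best linear classifier has margin $\gamma$. For fixed $k$, small $\gamma$ and sample size $n\ge\gamma^{-2}$, the worst-case excess error over that classifier has exact order $\min\{1,1/(\kappa\gamma\sqrt n)\}$. The lower bound holds for all values of the tuning parameter simultaneously, and the upper bound holds for every utility matrix. At the recommended location, the suitably tuned RSVM is consistent for the best linear classifier under each fixed distribution with bounded inputs. However, no tuning makes it uniformly consistent, and its error can be nearly $k/(k-1)$ times the best linear error at every large sample size.

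**Keywords and phrases:** Lower bound, Multicategory classification, Robustness, SVM, Truncation, Utility.

## 1. INTRODUCTION

Large margin classifiers are trained by minimizing a surrogate for the classification error. A basic requirement on the surrogate is Fisher consistency, which says that its population minimizer over all functions yields the Bayes rule. In practice one often fits a linear model that does not contain the Bayes rule. The natural target is then the best linear classifier.

Convex surrogates can miss this target even with unlimited data (Ben-David et al., 2012; Kitagawa et al., 2021). Bounded surrogates offer an alternative. Examples include $\psi$-learning (Shen et al., 2003; Liu and Shen, 2006) and the RSVM of Wu and Liu (2007). Liu, Wu and He (2010) extended the RSVM to general utility matrices. They proved weighted Fisher consistency for truncation locations $s\in[-1/(k-1),0]$ and recommended $s=-1/(k-1)$. The other endpoint, $s=0$, gives $\psi$-learning.

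Several guarantees stronger than Fisher consistency are available for related losses. Shen and Wang (2007) obtained convergence rates for multicategory margin classifiers. McAllester and Keshet (2011) proved that structured ramp and probit losses are consistent for the best linear predictor. Awasthi et al. (2022) derived comparison inequalities for restricted function classes, covering the loss with $s=0$. It is natural to expect the whole Fisher consistent range of the RSVM to have comparable finite sample guarantees.

In this paper, we show that it does not. Let $\kappa=1+(k-1)s$. For $k\ge3$ and the identity utility matrix, we construct high dimensional problems in which a best linear classifier has a given small margin $\gamma$. With probability at least $0.9$, every global minimizer on the entire regularization path has excess error at least of order $\min\{1,1/(\kappa\gamma\sqrt n)\}$. We also prove a matching upper bound. Thus, in the worst case, the RSVM needs of order $\kappa^{-2}$ times as many observations as $\psi$-learning, and at the recommended location no sample size suffices. Unlike the failure of convex losses, this effect disappears in the limit for each fixed distribution. We know of no earlier lower bound of this kind for the RSVM.

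Section 2 reviews the weighted RSVM. Section 3 states the results, and Section 4 constructs the example. Section 5 discusses remedies and limitations. All proofs are collected in the Appendix.

## 2. WEIGHTED RSVM AND LINEAR LEARNING

### 2.1 General framework

Throughout, $k\ge3$. The training data $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)\sim P$. Here $X$ lies in the Euclidean unit ball of $\mathbb R^d$ and $Y\in\{1,\dots,k\}$. A linear decision function $f(x)=Wx+b\in\mathbb R^k$ predicts the class $\hat y_f(x)=\operatorname{argmax}_jf_j(x)$, with ties going to the smallest index. We write $\|\cdot\|$ for Euclidean and Frobenius norms. The generalized functional margin of a score vector $v$ is
$$g_j(v)=v_j-\max_{l\ne j}v_l .$$

Let $U_{yj}\in[0,1]$ be the utility of assigning class $y$ to class $j$. Define
$$V(f)=E\,U_{Y\hat y_f(X)},\qquad V^*=\sup_{f\text{ linear}}V(f),\qquad \mathrm{Reg}(f)=V^*-V(f).$$
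When $U=I$, the regret equals $\mathrm{Err}(f)-\mathrm{Err}^*$, the excess misclassification probability over the best linear classifier.

**Definition 2.1.** The class $\mathcal P_\gamma$ consists of the distributions, in any dimension, for which some linear $f^\circ$ satisfies
$$V(f^\circ)=V^*,\qquad \|W^\circ\|\le1/\gamma,\qquad \max_jg_j(f^\circ(X))\ge1\ \text{ a.s.}$$

In words, the inputs stay away from the boundaries of a best linear classifier. That classifier may make errors.

### 2.2 Weighted RSVM

Let $t=-s\in[0,1/(k-1)]$, so that $\kappa=1-(k-1)t\in[0,1]$. The truncated hinge loss is $T_s(u)=\min\{1+t,[1-u]_+\}$. The linear weighted RSVM of Liu, Wu and He (2010, problem (10)) minimizes
$$\frac\lambda2\|W\|^2+\frac1n\sum_{i=1}^n\sum_{j=1}^kU_{y_ij}T_s\big(g_j(f(x_i))\big)\tag{1}$$
subject to $\sum_jf_j=0$. We denote any global minimizer by $\hat f_\lambda$. Centering the scores preserves all margins and does not increase $\|W\|$, so we may ignore the constraint when exhibiting competitors.

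## 3. REGRET OF THE RSVM

### 3.1 The exact rate

Our main result is the following lower bound. We interpret $1/0$ as $\infty$.

**Theorem 3.1.** *Let $U=I$. There are $c,\gamma_0>0$, depending only on $k$, with the following property. For every $s\in[-1/(k-1),0]$, $0<\gamma\le\gamma_0$ and $n\ge\gamma^{-2}$, there is a $P\in\mathcal P_\gamma$ in dimension $O(n^2)$ such that, with probability at least $0.9$,*
$$\mathrm{Reg}(\hat f_\lambda)\ \ge\ c\,\min\Big\{1,\frac1{\kappa\gamma\sqrt n}\Big\}$$
*for all $\lambda>0$ and all minimizers $\hat f_\lambda$ simultaneously.*

The bound therefore applies when $\lambda$ is chosen by cross validation, by a tuning set, or by an oracle who knows $P$. A deterministic choice of $\lambda$ attains it.

**Theorem 3.2.** *There is a $C$, depending only on $k$, such that for every $U\in[0,1]^{k\times k}$, $s\in[-1/(k-1),0]$, $0<\gamma\le1$ and $P\in\mathcal P_\gamma$, the choice $\lambda=\gamma/\sqrt n$ gives*
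$$E\,\mathrm{Reg}(\hat f_\lambda)\ \le\ C\min\Big\{1,\frac1{\kappa\gamma\sqrt n}\Big\}.$$

As a consequence, for $U=I$ and fixed $\gamma\le\gamma_0$, Fisher consistent locations $s_n$ admit a uniformly consistent tuning on $\mathcal P_\gamma$ if and only if
$$\sqrt n\,\Big(s_n+\frac1{k-1}\Big)\to\infty .$$

### 3.2 The recommended truncation

At the endpoint we can identify the worst ratio of error rates. We can also show that the unfavorable distribution has to change with $n$.

**Theorem 3.3.** *Let $s=-1/(k-1)$.*

*(a) Let $U=I$ and $\vartheta>0$. There are $c_1,\gamma_1>0$, depending only on $k$ and $\vartheta$, with the following property. For $0<\gamma\le\gamma_1$ and $n\ge\gamma^{-2}$, some $P\in\mathcal P_\gamma$ has $\mathrm{Err}^*\ge c_1$ and, with probability at least $0.9$,*
$$\mathrm{Err}(\hat f_\lambda)\ge\Big(\frac k{k-1}-\vartheta\Big)\mathrm{Err}^*\quad\text{for all }\lambda>0\text{ and all minimizers}.$$

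*(b) For $U=I$, $0<\gamma\le1$, $P\in\mathcal P_\gamma$ and $\lambda=\gamma/\sqrt n$, we have $E\,\mathrm{Err}(\hat f_\lambda)\le\frac k{k-1}\mathrm{Err}^*+C/(\gamma\sqrt n)$.*

*(c) For every $U$ and every fixed $P$ with $\|X\|\le1$, the choice $\lambda=n^{-1/2}$ gives $\mathrm{Reg}(\hat f_\lambda)\to0$ in probability.*

With three classes, the best classifier on the regularization path can thus make nearly 50% more errors than the best linear classifier, however large $n$ is.

## 4. CONSTRUCTION OF THE EXAMPLE

### 4.1 The idea

Consider $k$ nearby points, one from each class. Assigning all of them firmly to one class makes $k-1$ errors and costs $(k-1)(1+t)=k-\kappa$. Giving them nearly tied scores costs about $k$ and can misclassify all $k$. The RSVM therefore pays only about $\kappa$ for the extra error.

It follows that an incentive of size $\omega=1/(\gamma\sqrt n)$ in favor of the tie can produce regret of order $\omega/\kappa$. The difficulty is to supply this incentive for every $\lambda$. The penalty supplies it when $\lambda$ is moderately large. For smaller $\lambda$ we use clusters with random labels, on a geometric sequence of scales. The RSVM fits the chance majority in each cluster, and this is cheapest when the tie is kept.

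### 4.2 The distribution

Let $\varepsilon>0$ be sufficiently small in terms of $k$, and then let $\gamma$ be sufficiently small in terms of $k$ and $\varepsilon$. Assume $n\ge\gamma^{-2}$, so that $\omega\le1$. Set
$$m=\min\Big\{\sqrt\varepsilon,\frac{\varepsilon^2\omega}{\kappa}\Big\},\qquad \bar\kappa=\frac{\varepsilon^2\omega}m=\max\{\kappa,\varepsilon^{3/2}\omega\},\qquad \eta=\frac{\bar\kappa}{8k},\qquad \zeta=2k^2\gamma .$$
Define $l_*$ by $2^{l_*}\le1/\omega<2^{l_*+1}$. For $0\le l\le l_*$, let
$$d_l=\lceil\varepsilon n\omega2^{-l}\rceil,\qquad N_l=10^3k^24^l .$$

Let $e_y$ be the standard basis of $\mathbb R^k$, and put $\bar e_y=e_y-\mathbf 1/k$ and $z_y=\zeta\bar e_y$. Below, $o$ denotes a unit coordinate vector outside $\mathbb R^k$. Each satellite and each cluster has its own such vector. The distribution has four parts.

1. **Satellites.** For each ordered pair $y\ne j$, there is a point $X=z_y+\zeta o$ with label $j$ and mass $m$.
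2. **Clusters.** For each ordered pair $y\neq j$ and each level $l\le l_*$, there are $d_l$ points $X=z_y+o/2$. Each has mass $N_l/n$ and a label uniform on $\{y,j\}$.
3. **Strays.** For each $y$, with probability $m$ the label is $y$ and $X=-\eta z_y+o/2$. Here $o$ is uniform on a pool of $N=100kn^2$ further coordinate vectors, shared by all classes.
4. **Anchors.** The remaining mass is divided equally among the points $X=z_y$ with label $y$.

Since $\varepsilon n\omega2^{-l}\ge\varepsilon/\gamma^2\ge1$, the total cluster mass $\pi_C$ is at most $4\cdot10^3k^4\varepsilon$. The mass outside the anchors is therefore $O(\sqrt\varepsilon)$. Also $\|X\|\le1$ once $\zeta\le1/2$, and the dimension is $O(n^2)$.

**Lemma 4.1.** *For $U=I$, this distribution belongs to $\mathcal P_\gamma$, and $\mathrm{Err}^*=\pi_C/2+(k-1)m$. A linear classifier that misclassifies an anchor or a satellite has regret at least $m$.*

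The use of orthogonal noise coordinates to let a linear rule memorize observations is familiar from work on interpolation; see, for example, Shamir (2022).

## 5. DISCUSSION

Fisher consistency treats all locations in $[-1/(k-1),0]$ alike. Our results separate them by the factor $1/\kappa$ and suggest two remedies. The first is to stay away from the endpoint: $s=-1/(2(k-1))$ has the same worst-case rate as $\psi$-learning. The second is to adjust the intercepts after fitting. By (8) and (9) below, a random shift of one intercept gives expected regret $O(1/(\gamma\sqrt n))$ on $\mathcal P_\gamma$, even at the endpoint.

The lower bound uses the identity utility matrix and a dimension that grows with $n$. It does not conflict with the favorable numerical experience reported for the recommended location. All results concern global minimizers of (1), whereas the difference convex algorithm returns a local solution. We have not optimized the constants or their dependence on $k$.

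## APPENDIX

**Proof of Lemma 4.1.** Every classifier errs on at least half of the cluster mass.

Fix a linear $f$ and a pool vector $o$. Suppose that two classes $y<j$ both have their anchor and their stray at $o$ classified correctly. Put $\Delta=f_y-f_j$. The anchors give $\Delta(z_y)\ge0>\Delta(z_j)$. The strays give $\Delta(-\eta z_y+o/2)>\Delta(-\eta z_j+o/2)$, which means $\Delta(z_y)<\Delta(z_j)$, a contradiction.

Hence, if all anchors are correct, the strays contribute error at least $(k-1)m$. A wrong anchor contributes at least $1/(2k)\ge km$, and a wrong satellite contributes $m$.

It remains to attain $\pi_C/2+(k-1)m$ with margin. Give the anchors the scores $v_1=2ke_1$ and $v_y=e_y$ for $y\ge2$. This is achieved by $b=k^{-1}\sum_yv_y$ and $We_y=(v_y-b)/\zeta$. Use the private coordinate of satellite $(y,j)$ to give it the score $e_j$, and set all other coefficients to zero.

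A stray has score $(1+\eta)b-\eta v_y$, whose margin $g_1$ is at least $2-1/k-2k\eta\ge1$. Every input thus has a winning margin of at least one, and the error is as claimed. Finally, $\zeta^2\|W\|^2\le6k^3\le4k^4$, so $\|W\|\le1/\gamma$. □

The proof of Theorem 3.1 needs two deterministic lemmas. The first describes a cluster.

**Lemma A.1.** *For $y\ne j$, $n_y,n_j\ge0$ and $\Lambda>0$, let*
$$F(v)=\min_h\big\{n_yT_s(g_y(v+h))+n_jT_s(g_j(v+h))+2\Lambda\|h\|^2\big\}.$$
*Suppose $v_y-v_j=1+a$ with $a\ge0$. Then $F(v)\ge F(\bar e_y)$. If also $n_j-n_y\ge5\Lambda$, then $F(v)\ge F(\bar e_y)+\Lambda\min\{a,1\}$.*

*Proof.* Let $\psi(u)=n_yT_s(u)+n_jT_s(-u)$, which is constant on $u\ge1$ and on $u\le-1$. For $u=(v+h)_y-(v+h)_j$, we have $g_y(v+h)\le u$, $g_j(v+h)\le-u$ and $2\|h\|^2\ge(u-1-a)^2$. Therefore
$$F(v)\ge\min_u\{\psi(u)+\Lambda(u-1-a)^2\}.\tag{2}$$
For $v=\bar e_y$, the right side is minimized at some $u\in[-1,1]$, and $h=\frac{1-u}2(e_j-e_y)$ gives equality. Replacing $u$ by $\min\{u,1\}$ in (2) now proves the first claim.

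For the second claim, if $u\le1/2$, then $(u-1-a)^2\ge(u-1)^2+a$. If $u>1/2\ge t$, then $\psi(u)\ge n_j(1+t)$, whereas $F(\bar e_y)\le n_y(1+t)+4\Lambda$. □

The second lemma describes the strays. Write $\operatorname{osc}(b)=\max_jb_j-\min_jb_j$.

**Lemma A.2.** *For $\sigma>0$, let*
$$M_y(b)=\min_h\big\{[1-g_y(b+h)]_++\|h\|^2/(2\sigma)\big\},\qquad G=\sum_yM_y(0).$$

*(i) We have $G\le k\min\{1,1/(2\sigma)\}$, and $\sum_y\min\{1+t,M_y(b)\}\ge(1-\kappa/k)G$ for every $b$.*

*(ii) Suppose $|m_y/m-1|\le\delta\le1/7$ for all $y$, and $\operatorname{osc}(b)\le1/k$. If $\sum_ym_yM_y(b)\le\sum_ym_yM_y(0)$, then $\operatorname{osc}(b)\le7k\delta$.*

*Proof.* Taking $h=u\bar e_y$ gives
$$G\le k(1-u)+(k-1)u^2/(2\sigma),\qquad 0\le u\le1.\tag{3}$$
The choices $u=0$ and $u=1$ prove the bound on $G$.

Suppose that $\beta$ sums to zero, $\beta_y\le1$, and $\beta_j\le0$ for $j\ne y$. Then $[1-g_y(v)]_+\ge\beta_y-\langle\beta,v\rangle$ for all $v$, and hence
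$$M_y(b)\ge\beta_y-\langle\beta,b\rangle-\sigma\|\beta\|^2/2.\tag{4}$$

Let $A$ be a set of $l\ge2$ classes. Put $r=l/(l-1)$, $p=\min\{1,1/(\sigma r)\}$ and $u=\sigma rp\le\min\{1,2\sigma\}$. Apply (4) with $\beta=pr(e_y-\mathbf 1_A/l)$ for $y\in A$. These vectors sum to zero, so
$$\sum_{y\in A}M_y(b)\ge l\Big(p-\frac{\sigma rp^2}2\Big)=l(1-u)+\frac{(l-1)u^2}{2\sigma}\ge G-(k-l).\tag{5}$$
The last step uses (3) and $1-u+u^2/(2\sigma)\le1$.

Now take $A=\{y:M_y(b)\le1+t\}$. The sum in (i) is at least $G$ if $|A|\ge2$. Otherwise it is at least $(k-1)(1+t)=k-\kappa\ge(1-\kappa/k)G$. This proves (i).

For (ii), center $b$ and use $r,p$ for $l=k$. By (5) at $b=0$ and symmetry, $M_y(0)=p-\sigma rp^2/2$. Thus (4) with $\beta=pr\bar e_y$ gives $M_y(b)-M_y(0)\ge-prb_y$.

Assume $w=\operatorname{osc}(b)=b_i-b_j>0$. For one class $y\notin\{i,j\}$, use instead $\beta=pr\bar e_y+\frac{pw}2(e_j-e_i)$, which is admissible because $w\le1/k$. This improves the bound for that class by $pw^2/2-\sigma p^2w^2/4\ge pw^2/4$. Summing with weights $m_y$ yields
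$$0\ge pm\{-rk\delta w+(1-\delta)w^2/4\}.$$
Since $r\le3/2$, we obtain $w\le7k\delta$. □

**Proof of Theorem 3.1.** Use the distribution of Section 4.2, and set
$$\pi=\frac1{400k^3},\qquad\rho_0=\frac1{20k^2},\qquad a_0=\frac1{40k},\qquad\delta=\frac\eta{15k}.$$

*Step 1: the sample.* Call a level $l$ cluster for the pair $(y,j)$ *good* if its label counts satisfy $n_j-n_y\ge5\cdot2^l$. We claim that the following events hold together with probability at least $0.9$.

- (E1) Non-anchors make up at most a fraction $\pi$ of the sample, and each anchor makes up at least $1/(2k)$.
- (E2) The observed strays have distinct pool vectors. The sample fraction $m_y$ of strays with label $y$ satisfies $|m_y/m-1|\le\delta$.
- (E3) For every pair and every level $l$, at least $d_l/32$ clusters are good.

By the inequalities of Markov and Chebyshev, (E1) fails with probability $O(\sqrt\varepsilon+\gamma^2)$. Event (E2) fails with probability at most $n^2/N+k/(nm\delta^2)$. Here $n^2/N<0.01$, and $nm\bar\kappa^2\ge\varepsilon^{7/2}/\gamma^2$.

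For (E3), a level $l$ cluster has fewer than $N_l/2$ observations with probability at most $4/N_l$. By Markov's inequality, this happens to more than half of the clusters of a given pair and level with probability at most $8/N_l$. These probabilities sum to at most $0.011$.

Given the cluster sizes, the labels are independent fair coin flips. For a sum $S$ of $q$ random signs, the Paley–Zygmund inequality and symmetry give $\Pr(S\ge\sqrt q/2)\ge3/32$. So each cluster of size at least $N_l/2$ is good with probability at least $3/32$. By Chebyshev's inequality, the remaining failure probability is at most
$$k^2\sum_l1024/d_l\le2048k^2\gamma^2/\varepsilon .$$
Choosing first $\varepsilon$ and then $\gamma$ small proves the claim. From now on we assume (E1)–(E3) and fix any $\lambda$ and any minimizer.

*Step 2: reduction to the anchor scores.* Put $\Lambda=n\lambda$, $\rho=\lambda/\zeta^2$ and $v_y=f(z_y)$. Since $\sum_yz_y=0$, the intercept is $b=k^{-1}\sum_yv_y$. Minimizing (1) with $v=(v_1,\dots,v_k)$ held fixed gives
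$$Q(v)=\frac\rho2\sum_y\|v_y-b\|^2+\sum_y\alpha_yT_s(g_y(v_y))+R(v).$$
Here $\alpha_y$ is the sample fraction of anchor $y$. The term $R$ is the cost of all other observations, including the penalty on their private coordinates, minimized over those coordinates. By (E2), $R$ is a sum of separate minima, one for each satellite, cluster and observed stray. Private coordinates absent from the sample receive coefficient zero.

Since $T_s\le2$ and $g_j$ is $\sqrt2$-Lipschitz,
$$0\le R\le2\pi,\qquad|R(v)-R(v')|\le2\pi\max_y\|v_y-v_y'\|.\tag{6}$$
Let $v$ correspond to our minimizer, and let $v^0=(\bar e_1,\dots,\bar e_k)$.

*Step 3: if $\rho>\rho_0$, the regret is at least $m$.* By Lemma 4.1, it suffices to rule out that all anchors and satellites are classified correctly. Suppose they are.

Let $h$ be the score added by the private coordinate of satellite $(y,j)$. Comparison with $h=0$ gives $\rho\|h\|^2/2\le\sqrt2\pi\|h\|$. Correct classification of the anchor and the satellite then implies
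$$0\le v_{yy}-v_{yj}\le\sqrt2\|h\|\le4\pi/\rho .$$
Since $v_y$ sums to zero, $\|v_y\|\le4\sqrt k\pi/\rho$ for all $y$. The last two terms of $Q$ are together $2$-Lipschitz in the norm used in (6), so $Q(v)\ge Q(0)-8\sqrt k\pi/\rho$.

On the other hand, for $u=\rho_0/\rho<1$,
$$Q(uv^0)-Q(0)\le u\{k\rho_0/2-(1-\pi)+2\pi\}\le-\rho_0/(2\rho).$$
As $8\sqrt k\pi<\rho_0/2$, this contradicts optimality. We assume $\rho\le\rho_0$ in the remaining steps.

*Step 4: every anchor has margin at least one.* We have $Q(v)\le Q(v^0)\le k\rho_0/2+2\pi\le1/(30k)$. It follows that each anchor has loss at most $1/15$, and that $\rho\|v_y-b\|\le\sqrt{2\rho Q(v)}\le1/(30k)$.

Suppose $u=1-g_y(v_y)>0$. Then $u\le1/15$, and replacing $v_y$ by $v_y+u\bar e_y$ changes $Q$ by at most
$$u\Big\{-\frac1{2k}+\frac1{30k}+\frac{\rho_0}2+2\pi\Big\}<0,$$
which is impossible. Thus $a_{yj}:=v_{yy}-v_{yj}-1\ge0$ for all $y\ne j$.

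*Step 5: comparison with $v^0$.* By convexity, the first term of $Q(v)$ exceeds its value at $v^0$ by at least
$$\rho\sum_y\langle\bar e_y,v_y-b-\bar e_y\rangle=\frac\rho k\sum_{y\ne j}a_{yj}.\tag{7}$$
The anchor losses vanish at both $v$ and $v^0$. Each cluster costs $F(v_y)/n$ in the notation of Lemma A.1. So does each satellite, with $n_y=0$ and a different value of $\Lambda$. None of these costs is smaller at $v$ than at $v^0$. Only the strays can favor $v$.

An observed stray of class $y$ costs $1/n$ times
$$\min_h\big\{T_s\big(g_y((1+\eta)b-\eta v_y+h)\big)+2\Lambda\|h\|^2\big\}.$$
By Step 4, the margin here is at most $g_y((1+\eta)b+h)-\eta$, with equality at $v^0$. Rescale $h$ by $1+\eta$ and put $1/(2\sigma)=2(1+\eta)\Lambda$. The total stray cost $S$ then satisfies
$$S(v)\ge\sum_ym_y\min\{1+t,(1+\eta)M_y(b)\},\qquad S(v^0)\le(1+\eta)\sum_ym_yM_y(0).$$
Lemma A.2(i) gives
$$S(v^0)-S(v)\le mG\{(1+\delta)(1+\eta)-(1-\delta)(1-\kappa/k)\}\le m\bar\kappa G\le4k\varepsilon^2\omega\min\{1,\Lambda\}.$$

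*Step 6: all $a_{yj}\le a_0$.* Suppose that some $a_{yj}>a_0$.

If $\Lambda\le2^{l_*}$, take the least $l\ge0$ with $\Lambda\le2^l$, so that $\Lambda2^{-l}\ge\min\{1,\Lambda\}/2$. By (E3) and Lemma A.1, the level $l$ clusters for $(y,j)$ cost more at $v$ than at $v^0$ by at least
$$\frac{d_l}{32}\cdot\frac{\Lambda a_0}n\ge\frac{\varepsilon a_0}{64}\,\omega\min\{1,\Lambda\}.$$

If $\Lambda>2^{l_*}$, then $\rho=\Lambda\omega^2/(4k^4)\ge\omega/(8k^4)$. The increase (7) is then at least $a_0\omega/(8k^5)$.

For small $\varepsilon$, either amount exceeds the possible saving on the strays. This gives $Q(v)>Q(v^0)$, a contradiction.

*Step 7: new strays are misclassified.* Set $a_{yy}=0$. Up to a common constant, $b_j=-k^{-1}\sum_ya_{yj}$, so Step 6 gives $\operatorname{osc}(b)\le a_0$. We show that $\operatorname{osc}(b)<\eta/2$.

If $\kappa\ge1/2$, this is immediate because $\eta\ge1/(16k)$. If $\kappa<1/2$, then $t>1/(2k)$, and
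$$(1+\eta)M_y(b)\le(1+\eta)(1+a_0)\le1+t .$$
Step 5 and optimality give $S(v)\le S(v^0)$, and hence $\sum_ym_yM_y(b)\le\sum_ym_yM_y(0)$. Lemma A.2(ii) yields $\operatorname{osc}(b)\le7k\delta<\eta/2$.

A stray whose pool vector was not observed therefore has margin
$$g_y((1+\eta)b-\eta v_y)\le2\operatorname{osc}(b)-\eta<0 .$$
Combining this with Step 3, we have for every $\lambda$ and every minimizer
$$\mathrm{Err}(\hat f_\lambda)\ge\pi_C/2+km(1-n/N).$$
By Lemma 4.1, the regret is at least $m/2\ge(\varepsilon^2/2)\min\{1,\omega/\kappa\}$. □

**Proof of Theorem 3.2.** Let $L(f)=E\sum_jU_{Yj}T_s(g_j(f(X)))$, with sample version $L_n$ and infimum $L^*$ over linear functions. Put
$$\varphi=1-\frac{T_s}{1+t},\qquad\Phi(f)=E\sum_jU_{Yj}\varphi(g_j(f(X))).$$

We first compare $L$ with the regret. The argument extends the known interpretation of the binary ramp loss as the error of a randomized classifier (see Cotter et al., 2013).

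Let $J$ be a uniform class. Independently, let $Z\ge0$ satisfy $\Pr(Z>u)=k\varphi(-u)$ for $u\ge0$, so that $\Pr(Z=0)=\kappa/(1+t)$. Add $Ze_J$ to a score vector. A losing class with margin $-u$ wins with probability at least $\Pr(Z>u)/k=\varphi(-u)$. The winning class, with margin $u$, still wins with probability at least $1-(k-1)\varphi(-u)$. This is at least $\varphi(u)$: the claim is clear for $u>t$, and for $u\le t$ it reads $kt-(k-2)u\le1+t$. Since $U\ge0$,
$$\Phi(f)\le E\,V(f+Ze_J)\le V^*-\frac\kappa{1+t}\mathrm{Reg}(f).\tag{8}$$

The scores $r^2f_j-rj$ have $\Phi\to V(f)$ as $r\to\infty$, so $\sup\Phi=V^*$. Consequently,
$$L(f)-L^*=(1+t)(V^*-\Phi(f))\ge\kappa\,\mathrm{Reg}(f).$$
For $P\in\mathcal P_\gamma$ we also have $\Phi(f^\circ)=V^*$, that is, $L(f^\circ)=L^*$.

We next show that for $\lambda\le n^{-1/2}$ and every linear $f$,
$$E\,L(\hat f_\lambda)\le L(f)+\frac\lambda2\|W\|^2+\frac C{n\lambda}.\tag{9}$$

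If $\|W\|\le B$, any gap larger than $2B+1$ between consecutive sorted intercepts can be reduced to $2B+1$ without changing any loss. We may thus assume $\|b\|\le C(B+1)$. This also shows that (1) has a minimizer.

Maurer (2016) proved that for $K$-Lipschitz functions $h_i$ on $\mathbb R^k$ and independent random signs,
$$E\sup_f\sum_i\epsilon_ih_i(f(x_i))\le\sqrt2K\,E\sup_f\sum_{i,j}\epsilon_{ij}f_j(x_i).$$
Let $\Delta(B)=\sup_{\|W\|\le B}(L-L_n)(f)$. Symmetrization and this inequality give $E\Delta(B)\le C(B+1)/\sqrt n$. The Efron–Stein inequality gives $\operatorname{Var}\Delta(B)\le C/n$.

Put $B_0=1/(\lambda\sqrt n)\ge1$ and $\Delta_r=n\lambda\Delta(rB_0)$. Then $E\Delta_r\le Cr$ and $\operatorname{Var}\Delta_r\le C$. Splitting according to $(r-1)B_0\le\|W\|\le rB_0$, we obtain
$$E\sup_f\Big\{(L-L_n)(f)-\frac\lambda2\|W\|^2\Big\}\le\frac1{n\lambda}\sum_{r\ge1}E\Big[\Delta_r-\frac{(r-1)^2}2\Big]_+\le\frac C{n\lambda}.$$
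Here the terms of the series are $O(r^{-2})$, by $[x-a]_+\le x^2/(4a)$ applied to $x=\Delta_r-E\Delta_r$. The optimality of $\hat f_\lambda$ now gives (9).

Taking $f=f^\circ$ and $\lambda=\gamma/\sqrt n$, and noting that $\mathrm{Reg}\le1$, proves the theorem. □

**Proof of Theorem 3.3.** (a) For $\kappa=0$, the construction has $m=\sqrt\varepsilon$ and $\mathrm{Err}^*=(k-1)\sqrt\varepsilon+O(\varepsilon)$. Step 7 gives $\mathrm{Err}(\hat f_\lambda)\ge k\sqrt\varepsilon(1-\gamma^2)$. Choose $\varepsilon$ and then $\gamma_1$ small enough.

(b) Apply (9), together with $\mathrm{Err}(f)\le L(f)$ and $L(f^\circ)=(1+t)\mathrm{Err}^*$.

(c) By (9), $L(\hat f_\lambda)\to L^*$ in probability. It suffices to show that $\Phi(f_n)\to V^*$ implies $V(f_n)\to V^*$ for deterministic linear $f_n$.

Let $q_j=E(U_{Yj}\mid X)$, with mean $\bar q$ and minimum $q_{\min}$ over $j$. Let $D_n=f_n(X)-\mathbf 1\max_jf_{n,j}(X)$. It takes values in the compact set $\{D\in[-\infty,0]^k:\max_jD_j=0\}$, on which each $g_j$ is continuous. Every subsequence has a further subsequence along which $(X,q,D_n)$ converges in law to some $(X,q,D)$. By the portmanteau theorem, for every linear $h$,
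$$E\sum_jq_jI\{g_j(D+h(X))>0\}\le\liminf V(f_n+h)\le V^*=E\sum_jq_j\varphi(g_j(D)).\tag{10}$$

First take $h=Ze_J+\epsilon\xi$. Here $Z$ is now uniform on $(0,1)$, $J$ is a uniform class, and $\xi$ is a uniform permutation of $(1,\dots,k)$, all independent. Averaging and letting $\epsilon\downarrow0$ gives $E\sum_jq_jp_j(D)\le V^*$, where $p_j(D)$ is the probability that $j$ maximizes $D+Ze_J$ with ties broken by $\xi$. We compare $p_j$ with $\varphi(g_j)$ in the cases where the latter is positive.

- If $g_j(D)=u>0$, then $p_j\ge1/k+(1-1/k)\min\{u,1\}=\varphi(u)$.
- If $g_j(D)=-u\in(-t,0)$, then $p_j\ge(1-u)/k>\varphi(-u)$, because $k\ge3$.
- If $g_j(D)=0$, then $p_j\ge1/k=\varphi(0)$. The inequality is strict when $D\ne0$, since $j$ can also win when a lower class receives a small shift.

Comparing with the last expression in (10), we find that $q_j\varphi(g_j(D))=0$ a.s. on $\{D\ne0,\ g_j(D)\le0\}$. Hence, with $K_0=E\sum_jq_jI\{g_j(D)>0\}$,
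$$V^*\le K_0+E[\bar q;D=0].\tag{11}$$

Next apply (10) to $\epsilon h$ for an arbitrary linear $h$, and let $\epsilon\downarrow0$. Together with (11), this gives
$$E\Big[\sum_jq_jI\{g_j(h(X))>0\}-\bar q;\ D=0\Big]\le0 .$$
Define signed measures $\nu_j(A)=E[q_j-\bar q;\,D=0,X\in A]$, which sum to zero. The choices $h=e_j$ show that each $\nu_j$ has total mass zero.

Let $h_0$ be a scalar affine function with $\Pr(h_0(X)=0)=0$. The choice $h=h_0\cdot(e_i-e_j)$ gives $\nu_i(h_0>0)\le\nu_j(h_0>0)$ for all $i\ne j$, so these numbers all vanish. In each direction this covers all but countably many thresholds. Every one-dimensional projection of $\nu_j$ is therefore zero, and $\nu_j=0$ by uniqueness of Fourier transforms. Thus $q_j=\bar q=q_{\min}$ a.s. on $\{D=0\}$.

Finally, the portmanteau theorem and (11) give
$$\liminf V(f_n)\ge E\Big[q_{\min}+\sum_j(q_j-q_{\min})I\{g_j(D)>0\}\Big]\ge K_0+E[\bar q;D=0]\ge V^*.\qquad\square$$

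## REFERENCES

Awasthi, P., Mao, A., Mohri, M. and Zhong, Y. (2022). Multi-class H-consistency bounds, *Advances in Neural Information Processing Systems*, **35**.

Ben-David, S., Loker, D., Srebro, N. and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss, *International Conference on Machine Learning*. arXiv:1206.6442.

Cotter, A., Shalev-Shwartz, S. and Srebro, N. (2013). Learning optimally sparse support vector machines, *International Conference on Machine Learning*.

Kitagawa, T., Sakaguchi, S. and Tetenov, A. (2021). Constrained classification and policy learning. arXiv:2106.12886.

Liu, Y. and Shen, X. (2006). Multicategory ψ-learning, *Journal of the American Statistical Association*, **101**, 500–509.

Liu, Y., Wu, Y. and He, Q. (2010). Utility-based weighted multicategory robust support vector machines, *Statistics and Its Interface*, **3**, 465–475.

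Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities, *Algorithmic Learning Theory*.

McAllester, D. and Keshet, J. (2011). Generalization bounds and consistency for latent structural probit and ramp loss, *Advances in Neural Information Processing Systems*, **24**.

Shamir, O. (2022). The implicit bias of benign overfitting, *Conference on Learning Theory*.

Shen, X., Tseng, G. C., Zhang, X. and Wong, W. H. (2003). On ψ-learning, *Journal of the American Statistical Association*, **98**, 724–734.

Shen, X. and Wang, L. (2007). Generalization error for multi-class margin classification, *Electronic Journal of Statistics*, **1**. arXiv:0708.3556.

Wu, Y. and Liu, Y. (2007). Robust truncated-hinge-loss support vector machines, *Journal of the American Statistical Association*, **102**, 974–983.
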